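# Polynomial Lower Bounds for Incremental Constrained Clustering under Adaptive Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidson, Ester and Ravi proposed two sufficient conditions for updating a $k$-clustering as must-link and cannot-link constraints arrive: the constraint graph has maximum degree below $k$, or it is $q$-inductive for some $q<k$. We show that the second condition does not keep the number of reassigned points small. Our user sees each clustering, adds at most $n$ constraints on $n$ points, removes none, and keeps the graph $q$-inductive. For every fixed $q\ge2$ and $k=q+1$, this user forces every algorithm to make $\Omega(n^{3/2}/\log n)$ moves. For every sufficiently large fixed $q$, the user forces $\Omega(n^{1+1/q^2})$ moves even with $q^{1+\delta}$ clusters, where $\delta>0$ is an absolute constant. The bounds need no complexity assumption. Under the degree condition, by contrast, $O(kn\log n)$ moves suffice.

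**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Recoloring, Lower bounds

## 1. INTRODUCTION AND MOTIVATION

A user who corrects a clustering usually wants most of it left alone. Davidson, Ester and Ravi [5] model such corrections as must-link (ML) and cannot-link (CL) constraints that arrive one at a time. They prove that updating is NP-hard in general, identify bounded degree and inductiveness as tractable cases, and measure their algorithm by the number of points it moves. That algorithm declines an unsatisfied ML constraint between two points that are already constrained. Their hardness theorem does not explain this restriction, because a $q$-inductive graph with $q<k$ can always be recolored greedily from scratch. Could a better algorithm accept these constraints and still move few points?

Earlier work on recoloring leaves this question open. Barba et al. [2] force $\Omega(n^{2/(k(k-1))})$ recolorings per update on forests, but their adversary deletes edges. They ask what happens with other sets of operations. Without deletions, $\Theta(\log n)$ amortized recolorings are necessary and sufficient for two colors [13]. Competitive ratios are known for bipartite and bounded-degree graphs [1, 14]. We know of no earlier polynomial amortized lower bound that uses no deletions and allows more colors than the inductiveness.

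**Contributions of this paper.** Against an adaptive user who keeps the graph $q$-inductive, we prove the following bounds for fixed $q$ and $k$.

| Clusters | Range of $q$ | Moves forced by $n$ constraints |
|---|---|---|
| $k=q+1$ | $q\ge2$ | $\Omega(n^{3/2}/\log n)$ |
| $k=q+e$, $e\ge1$ | $q\ge3e+7$ | $n^{1+1/(2e+3)-o(1)}$ |
| $q<k\le q^{1+\delta}$ | $q$ large | $\Omega(n^{1+1/q^2})$ |

The last line is the main result. It shows that no rule of the form $k\ge Cq$, with $C$ constant, guarantees subpolynomially many moves per constraint. Section 3 proves the first line and builds the components for the others. Section 4 gives two simple upper bounds that locate the difficulty in the constraints declined in [5]. Section 5 completes the proofs.

The central device is that ML constraints can fold a used gadget onto a few permanent nodes. Edges then become parallel, so expensive nodes can be used again without raising the inductiveness.

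Several other ideas are borrowed. Blocking a color by expensive neighbors at several scales is from [2]. Section 3.4 adapts consistency graphs and graph products from hardness of approximation [4, 9, 10], and the pigeonhole argument over layers from [7]. Fleming and Yoshida [11] previously used probabilistically checkable proofs (PCPs) to bound the sensitivity of approximation algorithms to a single change.

## 2. PROBLEM DEFINITIONS

**Assumptions.** There are $n$ points and $k$ labeled clusters, also called colors. Clusters may be empty. Initially there are no constraints. After each new constraint, the algorithm outputs a clustering that satisfies all constraints so far, and the user sees it. A *move* is a change in the label of one point. Algorithms have unlimited time and need not optimize any objective. Our strategies succeed against every sequence of replies, so they also apply to randomized algorithms.

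The *constraint graph* has a node for each class of must-linked points. The *weight* of a node is the size of its class. Two nodes are adjacent if some CL constraint joins their classes. Valid clusterings are the proper colorings of this simple graph.

DEFINITION 2.1. *A loop-free graph is **$q$-inductive** if its nodes can be ordered so that each has at most $q$ earlier neighbors, called its **parents**.*

PROBLEM 2.1. ***Moves under Inductiveness.*** *For $k>q$, let $M(n,q,k)$ be the largest number of moves that a user can force against every algorithm by adding at most $n$ constraints, with the graph $q$-inductive after each one. How fast does $M(n,q,k)$ grow?*

The function $M$ is nondecreasing in $n$ and $q$, and nonincreasing in $k$. To *create a node of weight $w$*, the user places $w-1$ ML constraints on fresh points. Our strategies read the coloring only at certain times, called *observations*, and count only the changes between observations.

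## 3. WORST CASE RESULTS

This section contains two kinds of results.

(a) The lower bound for $k=q+1$ is proved in Section 3.2.

(b) Two strategies on graphs of small chromatic number are given in Sections 3.3 and 3.4. They do not themselves satisfy $q<k$. Section 5 removes this defect.

### 3.1 Preliminary Definitions and Results

LEMMA 3.1. *Suppose each coloring in a sequence uses at most $\ell$ colors. The colors can be renamed online into $\{1,\dots,\ell\}$, preserving the color classes, so that a node changes its new color only when it changes its old one. Consequently, $M(2n,q+1,k+1)\ge M(n,q,k)$.*

**Proof:** A color present in two consecutive colorings keeps its name, and the other colors receive unused names. For the inequality, cannot-link one extra point to all $n$ original points. This raises the inductiveness by at most one and leaves at most $k$ colors on the original points. Run the original strategy on the renamed colorings. ■

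We use the standard reduction from satisfiability to 3-coloring (see [12]). Start with a triangle $T,F,Z$.

- A *variable* is a node adjacent to $Z$. It is true if it has the color of $T$.
- A negated literal is a new node adjacent to its variable and to $Z$.
- The *OR* of nodes $a,b$ consists of new nodes $u,v,o$, in that order, with edges $ua,vb,vu,ou,ov$. Its output is $o$.

A *clause gadget* chains ORs over the literals of a clause. Each of its nodes has at most two older neighbors. Checking one OR and applying induction gives two facts.

**(G1)** In a proper 3-coloring that falsifies the clause, the output has the color of $F$.

**(G2)** Every assignment satisfying the clause extends to a proper 3-coloring in which the output has the color of $T$.

### 3.2 The Case $k=q+1$

THEOREM 3.1. *For every fixed $q\ge2$, $M(n,q,q+1)=\Omega(n^{3/2}/\log n)$.*

**Proof:** By Lemma 3.1 it suffices to treat $q=2$. Let $R=2^N-1$. Create a triangle of nodes of weight $R^2$, and call one of them $T$. Create $4R$ *guards* of weight $R$, each adjacent to $T$. Then play $\lceil R/N\rceil$ episodes of Figure 1.

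> 1. Choose a *reserve* of $2R$ guards of one color. Let $F$ be the triangle node of that color, and let $Z$ be the third triangle node. Create $N$ variables of weight $R$.
> 2. Repeat $R$ times:
>
>    (a) Read the truth assignment. Add a gadget, with unit weights, for the clause that excludes only this assignment.
>
>    (b) While some output of this episode has the color of $F$, join it to a reserve guard that has this color and is unused in this episode.
>
>    Abort Step 2 if no such guard exists, or if a triangle node is observed to have changed color.
> 3. Choose an assignment that has not been excluded, and extend it by (G2). Must-link each variable and gadget node, oldest first, to the triangle node that shares its color in this extension.
>
> **Figure 1: One Episode for Three Clusters**

Step 3 is possible because at most $2^N-1$ assignments have been excluded.

*Inductiveness.* Put the triangle first, then the episode's nodes by age, then the guards. The parents of a guard are $T$ and at most one output. When a node is merged in Step 3, its parents already lie in the triangle and differ from its target. Thus the merge creates no loop, and only replaces a parent of each later neighbor by a triangle node. Outputs merge into $T$, so every guard ends the episode with $T$ as its only neighbor.

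*Moves.* Each episode forces at least $R^2$ moves. This is immediate if a triangle node changes color. If Step 2 finishes, then by (G1) each repetition changes the assignment, at a cost of at least $R$.

Suppose instead that the guards run out. Every unused reserve guard has then changed color. So has every guard joined to a given output except possibly the last, since that output later had the color of $F$ again. There are at most $R$ outputs, so at least $R$ guards have changed color.

In total we use $O(R^2)$ points and constraints and force at least $R^3/N$ moves. Take $R=\Theta(\sqrt n)$. ■

The assumption $q\ge2$ is needed. For $q=1$, keep a 2-coloring and, when two components are joined, flip the lighter one if necessary. This makes $O(n\log n)$ moves.

### 3.3 A Game against Three Colors

DEFINITION 3.1. *A **$(c,h,D)$-game** of size $B$ and gain $R$ is a user strategy that creates weighted nodes in rounds, observing the coloring after each round, with these properties.*

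1. *Each node is created with at most $D$ edges to older nodes, and there are no other edges.*
2. *The graph is always $c$-colorable and has total weight at most $B$.*
3. *If the algorithm has $h-1$ colors, the strategy finishes after forcing at least $RB$ moves.*

LEMMA 3.2. *For every large integer $R$ there is a $(3,4,3)$-game of gain $R$ and size $R^{1+o(1)}$.*

**Proof:** Let $L=2^N-1$. Create the triangle and $N$ variables, all of weight $L$. In each of $L$ further rounds, add a unit-weight gadget excluding the current assignment, with its output joined to $F$. By (G2) the graph stays 3-colorable. By (G1) each round recolors a node of weight $L$. The size is $O(NL)$ and at least $L^2$ moves are forced, so some $L=O(R\log R)$ suffices. ■

### 3.4 A Game against Many Colors

We next construct a game in which $h$ is polynomially larger than $c$. We use the existence of PCPs of proximity, also called assignment testers, in the following form.

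THEOREM 3.2 ([3, 6, 8]). *There is a constant $\rho\in(0,1]$ such that every Boolean circuit $\Phi$ on $N$ inputs has a 3CNF formula $\psi(x,y)$, of size polynomial in $N$ and the size of $\Phi$, with these properties.*

*(a) If $\Phi$ accepts $x$, then some $y$ satisfies $\psi(x,y)$.*

*(b) If $x$ differs from every accepted input in more than $N/20$ positions, then every $y$ violates at least a $\rho$ fraction of the clauses.*

Put $\eta=\rho/50$ and $\lambda=3/(1-\eta/3)$, so that $3<\lambda<3.1$. Fix a large integer $t$ and put $\ell=\lfloor\lambda^t/2\rfloor$.

#### 3.4.1 Decoding a Partial Coloring

Let $G$ consist of the triangle, the variables of $\psi$, and its clause gadgets with outputs joined to $F$. Write $\xi_1,\dots,\xi_N$ for the nodes of the input variables. Each accepted $x$ gives a proper coloring $\varphi:V(G)\to\mathbb Z_3$ with $\varphi(\xi_r)=x_r$.

For each clause, list the triangle edges, the edges from its variables to $Z$, and its gadget edges, including the edge to $F$. There are at most 23, and we repeat edges to get exactly 23. If there are $C$ clauses, take $N$ copies of each list and $23C$ copies of each edge $\xi_rZ$. Replace each edge by its two orientations to obtain a multiset $H$ of arcs.

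A partial map $f:V(G)\to\mathbb Z_3$ is *good* if at least a $1-\eta$ fraction of these arcs have both ends defined and differently colored.

LEMMA 3.3. *If $f$ is good, there are an accepted $x$ and an injection $\pi:\{0,1\}\to\mathbb Z_3$ such that $f(\xi_r)=\pi(x_r)$ for at least $9N/10$ indices $r$.*

**Proof:** At most a $46\eta<\rho$ fraction of the lists contain a failed edge. In particular, the triangle is properly colored. Put $\pi(0)=f(F)$ and $\pi(1)=f(T)$, and make a variable true exactly when its value under $f$ is $f(T)$.

By (G1), this assignment satisfies every clause whose list has no failed edge. Its input part $x'$ is therefore within distance $N/20$ of an accepted $x$. At most $2\eta N\le N/20$ edges $\xi_rZ$ fail, and $f(\xi_r)=\pi(x'_r)$ for all other $r$. ■

#### 3.4.2 Layers

A *layer for $\Phi$* has node set $V=(H\times\mathbb Z_3)^t$. A node whose $i$th coordinate is $((u,v),b)$ is said to *claim $(u,b)$ at $i$*.

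LEMMA 3.4. *The edges of a layer can be chosen so that the following hold.*

*(a) The ends of each edge either have the same $t$-tuple of arcs, or claim $(u,b)$ and $(v,b)$ at the same coordinate for some edge $uv$ of $G$.*

*(b) The layer is $O(\lambda^{2t}t^3)$-inductive, with an absolute implied constant.*

*(c) Every proper $\ell$-coloring of the layer has a **record** $(\alpha,i,f)$. This is a color $\alpha$, a coordinate $i$ and a good map $f$ such that, whenever $f(u)=b$, some node of color $\alpha$ claims $(u,b)$ at $i$.*

**Proof:** Let $\beta=1/(2\ell t)$ and $d=\lceil9/(\eta\beta^2)\rceil$. Join any two nodes with the same tuple of arcs. Then perform $d$ independent trials for each node and each coordinate $i$. If the node claims $(u,b)$ at $i$, a trial chooses a uniform arc $(u,v)$ of $H$ with tail $u$, and joins the node to a uniform node claiming $(v,b)$ at $i$.

Part (a) is immediate. Any $r$ nodes span at most $(3^t+td)r$ edges, so the layer is $2(3^t+td)$-inductive. This gives (b).

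For $A\subseteq V$, let $A_i(u,b)$ be the fraction of the nodes claiming $(u,b)$ at $i$ that lie in $A$. Define
$$\theta_i(A)=\mathbb E_{(u,v)\in H,\ b\in\mathbb Z_3}\,[A_i(u,b)A_i(v,b)].$$
This is the probability that a trial at coordinate $i$, from a uniform node, gives an edge inside $A$. If $\theta_i(A)\ge\eta\beta^2/9$ for some $i$, then $A$ is independent with probability at most $\exp(-d|V|\theta_i(A))\le\exp(-|V|)$. There are only $2^{|V|}$ sets. We may therefore fix the edges so that every independent set satisfies $\theta_i(A)<\eta\beta^2/9$ for all $i$.

Given a proper $\ell$-coloring, let $A$ be a largest color class and $\alpha$ its color. Define $f_i(u)$ to be any $b$ with $A_i(u,b)\ge\beta$, if there is one. Let $p_i$ be the fraction of arcs whose tail lies in the domain of $f_i$.

At most $t\beta|V|=|V|/(2\ell)$ nodes of $A$ make some claim with $A_i(u,b)<\beta$. At least $|V|/(2\ell)$ nodes remain, and they have distinct tuples of arcs. Hence
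$$\prod_i p_i\ \ge\ \frac{3^t}{2\ell}\ \ge\ (1-\eta/3)^t .$$
Choose $i$ with $p_i\ge1-\eta/3$. Then $f_i$ is undefined on at most an $\eta/3$ fraction of the tails and, by symmetry, of the heads. If a fraction $\mu$ of the arcs is monochromatic under $f_i$, then $\mu\beta^2/3\le\theta_i(A)$, so $\mu<\eta/3$. Thus $(\alpha,i,f_i)$ is a record. ■

#### 3.4.3 The Game

LEMMA 3.5. *Let $t$ be large and $s=\ell t$. For every sufficiently large integer $R$ there is a $(3^t,\ell+1,10^t)$-game of gain $R$ and size $R^{s+o(1)}$.*

**Proof:** Let $W\ge2$ be an integer and $N=\lceil4\log_2(24W^s)\rceil$. The user keeps a stack of layers, initially empty, with a record for each. Positions are numbered from 1 at the bottom. The round in Figure 2 is repeated until the total charge reaches $W^{s+1}$. Layers that are not on the stack remain in the graph.

> 1. Let $\Phi$ accept $x$ exactly when, for every record $(\alpha,i,f)$ on the stack and every injection $\pi$, we have $f(\xi_r)=\pi(x_r)$ for fewer than $4N/5$ indices $r$.
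> 2. If the stack has $j-1$ layers, create a layer for $\Phi$, in its inductive order, with all weights $W^{s+1-j}$. Include the following *cross edges* for each record $(\alpha,i,f)$ on the stack. If a new node claims $(\xi_r,b)$ at $i$, where $f(\xi_r)$ is defined and differs from $b$, join it to one node of color $\alpha$ in that record's layer that claims $(\xi_r,f(\xi_r))$ at $i$.
> 3. Observe the coloring. If no layer on the stack has been recolored, push the new layer with a record. Otherwise let $j'$ be the lowest recolored position. Pop the layers above it, recompute its record, and charge $W^{s+1-j'}$.
>
> **Figure 2: One Round of the Layered Game**

*The stack never has more than $s$ layers.* Suppose two of its records are $(\alpha,i,f)$ and, above it, $(\alpha,i,f')$. The lower layer has the same coloring and record as when the upper layer was created, since otherwise the upper one would have been popped. The cross edges therefore force $f(\xi_r)=f'(\xi_r)$ whenever both are defined.

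By Lemma 3.3, $f$ is defined on at least $9N/10$ inputs. Also $f'(\xi_r)=\pi(x_r)$ on at least $9N/10$ inputs, for some $\pi$ and some $x$ accepted by the upper circuit. So $f(\xi_r)=\pi(x_r)$ on at least $4N/5$ inputs, contradicting Step 1. Hence the pairs $(\alpha,i)$ on the stack are distinct. In particular, all weights are positive integers.

*Size and gain.* The circuits have size polynomial in $N$, so each layer has at most $\sigma=(\log W)^{O(1)}$ nodes for fixed $t$. The layers created before the first charge weigh at most $2\sigma W^s$ in total. Those created between a charge of $K$ and the next charge weigh at most $2\sigma K/W$.

All charges but the last sum to less than $W^{s+1}$, so the total weight is at most $4\sigma W^s$. Counting one node per layer in the same way shows that there are at most $4W^s$ rounds. Each charge is at most the number of moves in its round. The gain is therefore $W/(4\sigma)$, and some $W=R^{1+o(1)}$ suffices.

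*Colorability.* Each round produces one record. For a given record and each of the six injections, the rejected inputs lie in a Hamming ball of radius $N/5$. Such a ball has at most $2^{0.73N}$ elements. Since $24W^s\,2^{0.73N}<2^N$, one input $x$ is accepted by all circuits used.

For each layer, take a proper coloring $\varphi$ of its graph $G$ with $\varphi(\xi_r)=x_r$. Give a node with claims $(u_1,b_1),\dots,(u_t,b_t)$ the color
$$(b_1-\varphi(u_1),\dots,b_t-\varphi(u_t))\in\mathbb Z_3^t .$$
This separates the ends of both kinds of edges in Lemma 3.4(a). It also separates the ends of cross edges, because all layers agree on $\varphi(\xi_r)$.

Finally, each node has at most $O(\lambda^{2t}t^3)+s$ older neighbors. This is at most $10^t$ for large $t$, since $\lambda^2<10$. ■

## 4. EASY INSTANCES

### 4.1 Bounded Degree

Under the first sufficient condition of [5], no ML constraint needs to be declined.

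PROPOSITION 4.1. *If the constraint graph always has maximum degree below $k$, a polynomial-time algorithm handles every constraint sequence with $O(kn\log n)$ moves.*

**Proof:** Give a merged node the color of its heavier part. This costs at most $n\log_2n$ moves overall. Then, while some edge is monochromatic, give its lighter end a color absent from its neighbors. This step creates no new conflicts.

Fix a power of two $\tau$. Call a node *heavy* if its weight is at least $\tau$, and an edge heavy if both its ends are. There are at most $n/\tau$ merges of two heavy nodes. Each creates at most $k$ conflicts and reduces the number of heavy edges by at most $k$.

Any other constraint leaves the old heavy edges distinct and properly colored, so it creates conflicts among heavy edges only by adding new ones. There are never more than $kn/\tau$ heavy edges. Hence at most $3kn/\tau$ conflicts on heavy edges ever arise. Repairs of nodes with weight in $[\tau,2\tau)$ thus cost at most $6kn$ moves. Sum over $\tau$. ■

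### 4.2 Restricted Must-Link Constraints

Call an ML constraint *hard* if it merges two distinct nodes that both have edges.

PROPOSITION 4.2. *Suppose $k\ge2q+1$, the graph stays $q$-inductive, and no ML constraint is hard. Then an algorithm with unlimited time needs only $O(q^2n+n\log n)$ moves.*

**Proof:** For an ML constraint, move the isolated node, or the lighter node if both are isolated. This costs at most $n+n\log_2n$ moves overall. For a CL constraint, make a cheapest repair.

Apart from isolated nodes, every intermediate graph is a subgraph of the final one, with weights no larger. Fix an inductive order of the final graph, let $w$ denote its weights, and put
$$\Gamma(v)=w(v)+\frac1{k-q}\sum_{u:\ v\text{ is a parent of }u}\Gamma(u).$$

Suppose a new edge joins $v$ to a parent. One possible repair scans the nodes in order, giving each node that clashes with a parent a uniform color unused by its parents. A recolored node takes the color of a given later neighbor with probability at most $1/(k-q)$. The expected cost, and hence the cheapest cost, is therefore at most $\Gamma(v)$.

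Summing the definition gives $\sum_v\Gamma(v)\le n(k-q)/(k-2q)\le(q+1)n$. Each $v$ receives at most $q$ edges to parents. ■

## 5. PUTTING IT ALL TOGETHER: LOWER BOUNDS WITH SPARE CLUSTERS

We now play a $(c,h,D)$-game on several levels at once. Each new level defeats $h$ more colors but adds only $c$ to the inductiveness. We first allow the user to delete nodes, and then replace the deletions by ML constraints.

DEFINITION 5.1. *An **$m$-level strategy** creates weighted nodes and edges, and deletes nodes, subject to these rules.*

**(L1)** *The nodes are divided into **copies**. Each copy is a possibly unfinished play of the game with scaled weights, and has a level in $\{1,\dots,m\}$.*

**(L2)** *All other edges join different levels. No node ever has two neighbors of lower level at the same time.*

**(L3)** *Only whole copies of level below $m$ are deleted, and only when they have no neighbors of lower level.*

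*The **budget** is an upper bound on the total weight plus the number of edges ever created.*

LEMMA 5.1. *Fix $c,h,D,m$, and suppose there is a $(c,h,D)$-game of integer gain $R$ and size $B_0$. Then some $m$-level strategy with budget $B_m=O((RB_0)^{m-1}B_0)$ forces $\Omega(RB_m)$ moves against $mh-1$ colors.*

**Proof:** We obtain $g_mB_m$ moves by induction, where $g_m=\Omega(R)$ and $g_m\le R$. For $m=1$, use the game itself, with $B_1=(D+1)B_0$ and $g_1=R/(D+1)$.

For the step to $m+1$, write $B=B_m$, $g=g_m$, $k=(m+1)h-1$ and $E=4kRB_0$. Open $4kB$ empty copies at level $m+1$, with weights multiplied by $R$. Play $E$ episodes of Figure 3.

> 1. While some unfinished copy of level $m+1$ shows fewer than $h$ colors, let it observe its coloring, renamed by Lemma 3.1, and then play its next round or finish. If $2kB$ copies have finished, stop the whole strategy.
> 2. Choose a set $P$ of $h$ colors. For each $\alpha\in P$, choose an *$\alpha$-reserve* of $2B$ nodes of level $m+1$ and color $\alpha$.
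> 3. Run the $m$-level strategy on fresh nodes, against the colors outside $P$. Before each of its observations, repeat the following while one of its nodes $v$ has a color $\alpha\in P$: join $v$ to a node of the $\alpha$-reserve that currently has color $\alpha$ and is unused in this episode. If there is none, abort the run.
> 4. Delete all copies of level at most $m$, in increasing order of level.
>
> **Figure 3: One Episode at Level $m+1$**

*Step 2 is possible.* More than $2kB$ copies are unfinished, and each shows at least $h$ colors. Call a color popular if at least $2B$ of these copies show it. If fewer than $h$ colors were popular, every such copy would show an unpopular color. This would allow fewer than $2kB$ such copies.

*The rules hold.* A node of level $m+1$ receives at most one edge to a lower level in each episode, and Step 4 removes it. These edges give the nodes of the inner run only neighbors of higher level, so the inner run still obeys the rules.

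*Each episode that reaches Step 3 forces at least $gB$ moves.* A completed run observes only the $mh-1$ colors outside $P$, so the induction hypothesis applies.

Suppose the run is aborted at color $\alpha$. All unused nodes of the $\alpha$-reserve have changed color. Of those joined to a given node $v$, all but possibly the last have also changed color, since $v$ later had color $\alpha$. The run creates at most $B$ nodes. So at least $B$ reserve nodes have changed color, at a cost of at least $RB\ge gB$.

*Totals.* If all episodes are played, they force $gEB$ moves. If the strategy stops early, the finished copies alone have forced $2kB\cdot R^2B_0\ge gEB/2$ moves.

The copies of level $m+1$ use budget at most $(D+1)EB$, and each episode uses at most $(1+2h)B$ more. We may thus take
$$B_{m+1}=(D+2h+2)EB,\qquad g_{m+1}=\frac{g}{2(D+2h+2)}.\qquad■$$

LEMMA 5.2. *An $m$-level strategy with budget $B$ can be carried out by adding at most $B$ constraints on at most $B+mc$ points. The constraint graph is $((m-1)c+D+1)$-inductive after every constraint.*

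**Proof:** Set aside *base* points $z_{i,a}$ for $1\le i<m$ and $1\le a\le c$. To delete a copy of level $i$, choose a proper $c$-coloring $\varphi$ of it. Must-link each of its nodes $v$, oldest first, to $z_{i,\varphi(v)}$. A node of weight $w$ then accounts for at most $w$ ML constraints.

The *live* nodes, those not merged into the base, induce the graph of the strategy. Every valid clustering colors them properly, so the strategy forces the same moves.

Put the base first, then the live nodes by increasing level, and by age within a level. A base node has fewer than $(m-1)c+1$ parents. By (L3), no live node is adjacent to a base node of higher level. Even partway through a deletion, the parents of a live node $v$ of level $i$ are therefore:

- at most $(i-1)c$ base nodes of lower level;
- at most one live node of lower level, by (L2);
- at most $D$ older neighbors in its own copy, or their images in the base.

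When $v$ is merged, its only base neighbors of level $i$ are the nodes $z_{i,\varphi(u)}$ for neighbors $u$ in its copy. These differ from $z_{i,\varphi(v)}$, so no loop arises. ■

Repeating the strategy on fresh points as often as $n$ allows, we obtain
$$M\bigl(n,\ (m-1)c+D+1,\ mh-1\bigr)=\Omega(Rn)\qquad\text{whenever } n\ge B_m+mc. \tag{1}$$

THEOREM 5.1. *For fixed $e\ge1$ and $q\ge3e+7$, $M(n,q,q+e)\ge n^{1+1/(2e+3)-o(1)}$.*

**Proof:** Apply (1) to the game of Lemma 3.2 with $m=e+2$. The inductiveness is $3e+7$, there are $4e+7$ colors, and $B_m=R^{2e+3+o(1)}$. Take $R=n^{1/(2e+3)-o(1)}$. Lemma 3.1 extends the bound to larger $q$. ■

THEOREM 5.2. *There are absolute constants $\delta>0$ and $q_0$ such that, for all fixed $q\ge q_0$ and $q<k\le q^{1+\delta}$,*
$$M(n,q,k)=\Omega\bigl(n^{1+1/q^2}\bigr).$$

**Proof:** Put $\delta=\frac12\log_{10}(\lambda/3)$, and let $t$ be the largest integer with $10^t\le q/3$. Use the game of Lemma 3.5, for which $h=\ell+1\ge\lambda^t/2$. Let $m=\lceil q/(2\cdot3^t)\rceil$. For large $q$,
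$$(m-1)3^t+10^t+1\le q$$
and
$$mh-1\ \ge\ \frac q4\Bigl(\frac\lambda3\Bigr)^t-1\ \ge\ \frac q4\Bigl(\frac q{30}\Bigr)^{2\delta}-1\ \ge\ q^{1+\delta}.$$
Moreover $B_m=O(R^{(s+2)m})$, where $(s+2)m\le htm\le qt(\lambda/3)^t\le q^2$. Apply (1) with $R=\Theta(n^{1/q^2})$ and use the monotonicity of $M$. ■

## 6. CONCLUSION AND FUTURE WORK

The two sufficient conditions of [5] behave differently once all ML constraints are admitted. For fixed $k$, the degree condition guarantees $O(n\log n)$ moves in total. Inductiveness guarantees that a clustering exists, but for large $q$ an adaptive user can force polynomially many moves per constraint even with $q^{1+\delta}$ clusters. When $2q<k\le q^{1+\delta}$, Proposition 4.2 shows that hard ML constraints are the cause.

Several questions remain. Our $\delta$ is small, our $q_0$ is large, and we do not claim that the exponents of $n$ are optimal. We do not know whether some number of clusters depending only on $q$ permits $n^{1+o(1)}$ moves. Our strategies also depend on seeing the clustering, so they leave open what randomized algorithms can achieve when the constraints are fixed in advance.
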